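\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{A sharp dimension threshold for penalized spline estimators in additive quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive quantile regression writes a conditional quantile as a sum of $d$ univariate functions. We derive the asymptotic distribution of the penalized spline estimator that fits these functions jointly, with $d$ allowed to grow. Let $h$ be the effective bandwidth. If $d=o(\sqrt{nh})$, each fitted component is asymptotically normal and equivalent to the estimator that knows all the other components. This order cannot be improved, because a bias of order $d/(nh)$ appears in addition to the two usual biases of penalized splines. The proof rests on an exact finite-sample Bahadur representation with uncorrelated remainder terms, which holds for every convex penalty in every dimension.
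\end{abstract}

\section{Introduction}

Quantile regression, introduced by Koenker and Bassett (1978), describes how each part of the distribution of a response $Y$ depends on a predictor $X$. When $X$ has $d$ coordinates, a standard way to keep the nonparametric problem tractable is the additive model
\begin{equation}\label{model}
P(Y<\eta(z)\mid X=z)=\tau,\qquad \eta(z)=\eta_0+\sum_{k=1}^d\eta_k(z_k).
\end{equation}
Penalized splines (Eilers and Marx (1996)) suit this model well, since a single convex program gives all the components. The basic theoretical question is whether each fitted component behaves as if the others were known. This is called the oracle property.

For $d=1$, Yoshida (2012) gave the asymptotic bias, variance and normality of the penalized spline quantile estimator, in the few-knots scenario of Claeskens et al.\ (2009). He left the additive model open, noting that the spline method of Doksum and Koo (2000) had no asymptotic theory. Rates of convergence for general losses were later obtained by Kalogridis and Van Aelst (2020) and Huang and Su (2021). In mean regression, the oracle property was shown by Yoshida and Naito (2011) for penalized splines with two components, and by Gregory et al.\ (2021) for a two-step method with many components. In quantile regression with fixed $d$, Horowitz and Lee (2005) obtained it for a two-step method, and Lee et al.\ (2010) related kernel backfitting to its mean regression counterpart.

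General results on quantile regression with $N$ parameters do not reach far when $d$ grows. Up to logarithms, He and Shao (2000) and Belloni et al.\ (2019) require $N^3=o(n)$ or more. Cattaneo et al.\ (2024) obtain a Bahadur representation for splines when $N^2=o(n)$, again up to logarithms. They use a basis that is locally supported in the predictor space, which the additive basis is not.

Here we determine how many components the oracle property allows. Let $h$ be the effective bandwidth, and suppose that $1/h=O(n^{1/5})$, as holds for the usual rate-optimal tunings. We prove that every component has the oracle property when
\[
d=o(\sqrt{nh}),
\]
and that this can fail when $d$ has order $\sqrt{nh}$, even with independent predictors and normal errors. The errors may be heteroscedastic and need no moments, the predictors may be dependent, and there may be few or many knots. For $h\asymp n^{-1/5}$ the threshold is $d\asymp n^{2/5}$. The effective number of parameters is then $d/h\asymp n^{3/5}$, well above $\sqrt n$.

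The usual proofs bound the Bahadur remainder uniformly over a neighborhood of the true parameter, and they pay for the dimension of that neighborhood. We show instead that, after a correction at the interpolated observations, the remainder terms of different observations are exactly centered and exactly uncorrelated. To our knowledge this identity is new. Related ideas are credited in Remark \ref{r:exact}.

Section 2 defines the estimator. Section 3 states the exact representation, an expansion containing the new bias, and the two main theorems. Section 4 discusses what remains open, and the Appendix contains the proofs.

\section{Penalized spline estimator in additive quantile regression}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X_i=(X_{i1},\dots,X_{id})\in[0,1]^d$. We write $X^{(k)}$ for the $k$th coordinate of $X$. The level $\tau\in(0,1)$ is fixed, and the components in (\ref{model}) are identified by $\int_0^1\eta_k=0$. The dimension $d$ and the law of $(Y,X)$ may depend on $n$.

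Fix $p\ge1$ and $1\le m\le p+1$. Let $B(t)=(B_{-p+1}(t),\dots,B_K(t))^T$ be the $B$-splines of degree $p$ on the knots $\nu/K$, $\nu\in\mathbb Z$, restricted to $[0,1]$. Let $D_m$ be the $m$th order difference matrix, and let $\rho_\tau(t)=t(\tau-1\{t<0\})$. For $\lambda\ge0$ we minimize
\begin{equation}\label{crit}
\sum_{i=1}^n\rho_\tau\Big(Y_i-\beta_0-\sum_{k=1}^dB(X_{ik})^T\beta_k\Big)+\frac\lambda2\sum_{k=1}^d|D_m\beta_k|^2
\end{equation}
subject to $\int_0^1B^T\beta_k=0$ for $k\geq1$. This is a convex quadratic program bounded below, so it has a solution. If it has several, we take the one of least Euclidean norm. Put $\hat\eta_k=B^T\hat\beta_k$ and $\hat\eta(z)=\hat\beta_0+\sum_k\hat\eta_k(z_k)$.

The oracle estimator $\hat\eta_j^{\rm or}$ is the component obtained by applying the same method, with $d=1$, to the data $(Y_i-\sum_{k\ne j}\eta_k(X_{ik}),X_{ij})$. It is the estimator of Yoshida (2012), centered to have integral zero.

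Let $\cH$ be the space of additive splines $g(z)=\beta_0+\sum_kB(z_k)^T\beta_k$, and define
\[
J(g,g')=\frac\lambda n\sum_{k=1}^d(D_m\beta_k)^T(D_m\beta'_k).
\]
This does not depend on how constants are shared among the components. The optimality condition for (\ref{crit}) provides scores $\hat\psi_i\in[\tau-1,\tau]$ such that
\begin{equation}\label{foc}
\frac1n\sum_{i=1}^n\hat\psi_i\,g(X_i)=J(\hat\eta,g)\quad(g\in\cH),
\end{equation}
with $\hat\psi_i=\tau-1\{Y_i<\hat\eta(X_i)\}$ whenever $Y_i\ne\hat\eta(X_i)$.

\section{Asymptotic theory}

We begin with a finite-sample result that does not involve splines. Let $a_1,\dots,a_n\in\mathbb R^N$ be fixed, and let $\Pi:\mathbb R^N\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that $\sum_i\rho_\tau(y_i-a_i^T\beta)+\Pi(\beta)$ has a minimizer for every $y$, and let $\hat\beta(y)$ be the minimizer of least norm.

\begin{proposition}\label{exact}
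Let $Y_1,\dots,Y_n$ be independent with continuous distribution functions $F_i$. Put $\hat Y_i=a_i^T\hat\beta(Y_1,\dots,Y_n)$ and
\[
T_i=F_i(\hat Y_i),\qquad I_i=1\{Y_i=\hat Y_i\},\qquad \psi_i=\tau-1\{F_i(Y_i)<\tau\}.
\]
Define $R_i$ and $S_i$ by
\begin{align}
T_i-1\{Y_i<\hat Y_i\}-(1-T_i)I_i&=\psi_i+R_i,\label{defR}\\
\{\min(T_i,\tau)-\tau T_i\}I_i&=(T_i-\tau)\psi_i+S_i.\label{defS}
\end{align}
Then, for $i\ne i'$,
\[
ER_i=ES_i=0,\qquad ER_iR_{i'}=ES_iS_{i'}=0,\qquad ER_i^2+ES_i^2\le C_\tau E|T_i-\tau|,
\]
where $C_\tau$ depends only on $\tau$.
\end{proposition}

Equation (\ref{defR}) is the Bahadur representation, and (\ref{defS}) will count the interpolated observations.

We now return to the additive model. Define
\[
\ell=\Big(\frac{\lambda}{nK^{2m-1}}\Big)^{1/(2m)},\qquad h=\max(K^{-1},\ell),\qquad r=\frac1{\sqrt{nh}},\qquad \ep=\sqrt{\frac d{nh}}.
\]
Thus $h$ is the effective bandwidth, $r$ is the order of the error of one component, and $\ep$ is that of the whole fit. The constants $c,C>0$ and $\chi\ge1$ below do not depend on $n$.

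\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item The function $F(t|z)=P(Y-\eta(X)\le t\mid X=z)$ is continuous in $t$, and
\[
|F(t|z)-\tau-f(z)t-\tfrac12\dot f(z)t^2|\le C|t|^3,\qquad c\le f\le C,\qquad |\dot f|\le C .
\]
\item The conditional density of each $X^{(k)}$ given the other coordinates is at most $C$. For all bounded $g_k=g_k(X^{(k)})$,
\[
\Var\Big(\sum_kg_k\Big)\ge c\sum_k\Var(g_k),\qquad Ee^{\sum_kg_k}\le C\prod_k\big(Ee^{\chi g_k}\big)^{1/\chi}.
\]
\item Reweight the law of $X$ by $f/Ef(X)$. Under the new law, $X^{(k)}$ has a $C$-Lipschitz density $\mu_k$ with $c\le\mu_k\le C$. For $k\ne l$, the pair $(X^{(k)},X^{(l)})$ has density $\mu_k(s)\mu_l(t)\{1+\zeta_{kl}(s,t)\}$, and the Lipschitz constants $\alpha_{kl}$ of $\zeta_{kl}$ satisfy $\max_k\sum_{l\ne k}|k-l|\alpha_{kl}\le C$.
\item Each $\eta_k$ belongs to $C^{p+1}[0,1]$, with derivatives of orders $1,\dots,p+1$ bounded by $C$.
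\item $K\le n$, $\ K^{-(p+1)}+\ell^{2m}h^{-m}\le Cr$, and $d\le nh^3$.
\end{enumerate}

We first introduce the univariate quantities. With $B=B(X^{(j)})$, let $G_j=E[BB^T]$ and $H_j=E[f(X)BB^T]+(\lambda/n)D_m^TD_m$. Put
\begin{align*}
W_{j,x}(t)&=B(x)^TH_j^{-1}B(t), &
\Phi_j(x)&=\frac{\tau(1-\tau)}nB(x)^TH_j^{-1}G_jH_j^{-1}B(x),\\
\bar\eta_j(x)&=E[f(X)\eta_j(X^{(j)})W_{j,x}(X^{(j)})], &
b_j(x)&=\bar\eta_j(x)-\eta_j(x).
\end{align*}
The function $b_j$ combines the approximation bias and the shrinkage bias of the univariate estimator, and $\Phi_j$ is its variance. With $\psi_i=\tau-1\{Y_i<\eta(X_i)\}$, the linearized oracle is
\[
\tilde\eta_j(x)=\eta_j(x)+b_j(x)+\frac1n\sum_{i=1}^n\psi_iW_{j,x}(X_{ij}).
\]

Next, give $\cH$ the inner product $\langle g,g'\rangle=E[f(X)g(X)g'(X)]+J(g,g')$, with norm $\|\cdot\|$. Define $\cK_z\in\cH$ and $w=w_{j,x}\in\cH$ by
\[
\langle\cK_z,g\rangle=g(z),\qquad \langle w,g\rangle=g_j(x)-\int_0^1g_j\qquad(g\in\cH),
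\]
where $g_j$ is the $j$th component of $g$. The leverage, variance and bias of the whole fit are described by
\[
L(z)=\frac{\cK_z(z)}n,\qquad V(z)=\frac{\tau(1-\tau)}nE[\cK_z(X)^2],\qquad b(z)=\sum_kb_k(z_k).
\]
From now on, functions inside an expectation are evaluated at $X$. The two new terms are
\begin{align*}
b^{\dim}_j(x)&=E\Big[w\Big\{\Big(\frac12-\tau\Big)fL-\frac12\dot f\,(V+b^2)\Big\}\Big],\\
\hat c_j(x)&=\frac1n\sum_{i:\,Y_i=\hat\eta(X_i)}w(X_i)\Big(\hat\psi_i-\tau+\frac12\Big).
\end{align*}
We call a random variable \emph{negligible} if it is
\[
o_P(r+\ep^2)+O_P\big(\ep^2\{d/(nh^3)\}^{1/4}\big),
\]
uniformly in $d\le nh^3$.

\begin{proposition}\label{expansion}
Under the Assumptions, for each $j$ and $x\in[0,1]$,
\[
\hat\eta_j(x)=\tilde\eta_j(x)+b^{\dim}_j(x)+\hat c_j(x)+\text{negligible},
\]
and $|\hat c_j(x)|\le\frac12E[|w|fL]+\text{negligible}$. Both $b_j^{\dim}(x)$ and $E[|w|fL]$ are $O(d/(nh))$. Moreover,
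\begin{equation}\label{average}
\frac1d\sum_{j=1}^d\int_0^1(\hat\eta_j-\tilde\eta_j)^2=O_P(n^{-1}).
\end{equation}
\end{proposition}

The two theorems below are our main results.

\begin{theorem}\label{oracle}
Suppose that the Assumptions hold and $d=o(\sqrt{nh})$. Then, for each $j$ and $x\in[0,1]$,
\begin{equation}\label{equiv}
\sqrt{nh}\,\{\hat\eta_j(x)-\hat\eta_j^{\rm or}(x)\}\stackrel{P}{\longrightarrow}0
\end{equation}
and
\begin{equation}\label{clt}
\frac{\hat\eta_j(x)-\eta_j(x)-b_j(x)}{\sqrt{\Phi_j(x)}}\stackrel{D}{\longrightarrow}N(0,1),
\end{equation}
where $\Phi_j(x)\asymp r^2$ and $b_j(x)=O(r)$. For finitely many distinct pairs $(j,x)$, the convergence is joint and the limits are independent.
\end{theorem}

\begin{theorem}\label{sharp}
Let $X$ be uniform on $[0,1]^d$, and let $\xi$ be independent of $X$ with a continuous law and $\tau$-quantile zero. Suppose that near zero $\xi$ has a $C^2$ density $f_0$, with $f_0(0)>0$ and $f_0'(0)\ne0$. Fix $x\in[0,1]$, and let $(K,\lambda)$ satisfy Assumption 5. There are a smooth positive function $\varsigma$ and a constant $c_0\in(0,1]$ with the following property. If
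\[
Y=\varsigma(X^{(1)})\,\xi,\qquad \liminf_{n\to\infty}\frac d{\sqrt{nh}}>0,\qquad d\le c_0nh^3,
\]
then the Assumptions hold, but
\[
\liminf_{n\to\infty}P\Big(|\hat\eta_1(x)-\hat\eta_1^{\rm or}(x)|\ge\frac d{nh}\Big)\ge\frac12 .
\]
In particular (\ref{equiv}) fails. If also $d=o(nh^3)$, the probability tends to one and (\ref{clt}) fails as well.
\end{theorem}

\begin{remark}
When $1/h=O(n^{1/5})$, we have $\sqrt{nh}=O(nh^3)$. The condition $d\le nh^3$ is then automatic in Theorem \ref{oracle}, and Theorem \ref{sharp} applies to sequences $d\asymp\sqrt{nh}$. So the threshold is exact in both of the following standard cases.
\begin{itemize}
\item The tuning of Yoshida (2012), $K\asymp n^{1/(2p+3)}$ and $\lambda=O(n^{(p+m+1)/(2p+3)})$, has threshold $d\asymp n^{(p+1)/(2p+3)}$.
\item The many-knots tuning $\ell\asymp n^{-1/(2m+1)}$, with $1/\ell\le K\le n$ and $m\ge2$, has threshold $d\asymp n^{m/(2m+1)}$.
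\end{itemize}
\end{remark}

\begin{remark}
For fixed $d$, Assumptions 2 and 3 hold whenever $f$ and the density of $X$ are Lipschitz and bounded away from zero; take $\chi=d$ in H\"older's inequality. Theorem \ref{oracle} therefore settles the additive problem posed by Yoshida (2012). For growing $d$, these assumptions express weak dependence. They hold, for example, if $X$ consists of independent consecutive blocks of bounded size, the block densities are uniformly Lipschitz and bounded away from zero, and $f$ is a Lipschitz function of the first block.
\end{remark}

\begin{remark}
Theorem \ref{sharp} covers normal and Cauchy errors for every $\tau\ne1/2$, and exponential errors for every $\tau$, after subtracting the $\tau$-quantile. The failure concerns particular components. Since $n^{-1}=o(r^2)$, (\ref{average}) shows that most components stay close to their linearized oracles in $L_2$ even beyond the threshold. In Theorem \ref{sharp}, the component that fails is the one whose predictor drives the scale of the errors.
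\end{remark}

\begin{remark}\label{r:exact}
For the $k$th order statistic $U_{(k)}$ of a uniform sample, summing (\ref{defR}) gives $(n+1)U_{(k)}-k=\sum_i(\psi_i+R_i)$. Proposition \ref{exact} thus extends the formula $EU_{(k)}=k/(n+1)$ to penalized regression. Its proof starts from the observation of Koenker and Bassett (1978) that a response can be moved on its own side of the fit without changing the fit. The conditional independence that follows resembles the Markov property of random hulls, which Baldin and Rei\ss{} (2016) and Last and Molchanov (2025) use to obtain exact mean and variance identities for Poisson processes. Equation (\ref{defS}) is related to the use of the number of interpolated points as degrees of freedom (Li et al.\ (2007)), and to the second-order Stein formula of Bellec and Zhang (2021).
\end{remark}

\begin{remark}
The terms of $b_j^{\dim}$ have the form of the second-order bias of parametric regression quantiles; see Franguridi et al.\ (2020) and, for the factor $1/2-\tau$, Bai et al.\ (2021). For $d=1$ they are of order $r^2$ and play no role. In the additive model, $L$ and $V$ accumulate over all $d$ components, while the standard deviation of one component remains of order $r$. The threshold is where $dr^2$ meets $r$.
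\end{remark}

\section{Discussion}

We have shown that the jointly fitted penalized spline quantile estimator has the oracle property for $d=o(\sqrt{nh})$, and that no larger order works for all models satisfying the Assumptions. Below the threshold, neither a second smoothing stage nor a smoothed loss is needed.

Several questions remain. We bound $\hat c_j(x)$ but do not determine its limit. If the scores of the interpolated observations are asymptotically uniform on $[\tau-1,\tau]$, one would expect this term to be negligible, leaving $b_j^{\dim}(x)$ as the whole additional bias. We have not proved this. We also do not treat $d>nh^3$ or data-driven choices of $(K,\lambda)$. Finally, Proposition \ref{exact} applies equally to total variation penalties, the lasso and shape constraints, and it may be useful for those estimators.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{exact}]
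The map $\hat\beta$ is Borel, being the pointwise limit of the continuous maps obtained by adding a vanishing ridge penalty. Write $\hat y_i=a_i^T\hat\beta(y)$.

\emph{Invariance.} Suppose that $y_i'-\hat y_i$ and $y_i-\hat y_i$ have the same sign, in $\{-1,0,1\}$, for all $i$. Near $\hat\beta(y)$, the criteria for $y$ and $y'$ differ by a constant. By convexity, $\hat\beta(y)$ minimizes both, and the two sets of minimizers agree near it. A local minimizer of the norm on a convex set is global, so $\hat\beta(y')=\hat\beta(y)$.

\emph{Conditional independence.} Fix a sign vector $s$, with zero set $A$, and fix $y_A$. Consider the values of $y_{A^c}$ for which the residuals have signs $s$. By invariance, each such value lies in an open orthant, with corner $\hat y_{A^c}$ and direction $s_{A^c}$, on which the fit and the signs are constant. Any two orthants with this direction intersect. Hence the set considered is empty or a single orthant. Whether it is empty, and its corner, are Borel functions of $y_A$, as is seen by taking $y_{A^c}=ts_{A^c}$ with $t\to\infty$.

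Let $\cG$ be generated by the fitted values and the residual signs, and put $U_i=F_i(Y_i)$. Fubini's theorem now shows that the $Y_i$ are independent given $\cG$. Moreover, $U_i$ is conditionally uniform on $(T_i,1)$, uniform on $(0,T_i)$, or equal to $T_i$, according as the residual is positive, negative or zero. Let $\gamma$ be bounded with $\int_0^1\gamma=0$, and put $\Gamma(t)=\int_t^1\gamma$. In the three cases,
\begin{equation}\label{cond}
E[\gamma(U_i)|\cG]=\frac{\Gamma(T_i)}{1-T_i},\qquad-\frac{\Gamma(T_i)}{T_i},\qquad\gamma(T_i).
\end{equation}

\emph{Orthogonality.} Let $\psi(t)=\tau-1\{t<\tau\}$ and $\Psi(t)=\int_t^1\psi=\min(t,\tau)-\tau t$. For $\gamma(t)=2t-1$, (\ref{cond}) is the left side of (\ref{defR}). Therefore $E[R_i|\cG]=E[\gamma_1(U_i)|\cG]$, where $\gamma_1(t)=2t-1-\psi(t)$. For $\gamma_2(t)=\Psi(t)-(t-\tau)\psi(t)$ we have $\Gamma(t)=-(t-\tau)\Psi(t)$, so
\[
E[\gamma_2(U_i)|\cG]=\Psi(T_i)I_i-(T_i-\tau)E[\psi_i|\cG]=E[S_i|\cG].
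\]
Both $\gamma_1$ and $\gamma_2$ have integral zero, so $ER_i=ES_i=0$. Given $\cG$, $R_i$ is a function of $Y_i$. The $Y_i$ are independent both conditionally and unconditionally, and hence
\[
ER_iR_{i'}=E\big\{E[\gamma_1(U_i)|\cG]\,E[\gamma_1(U_{i'})|\cG]\big\}=E[\gamma_1(U_i)\gamma_1(U_{i'})]=0 .
\]
The same argument applies to $S_i$.

\emph{Variance.} Fix all responses except the $i$th. If some $y_i$ has a positive residual, invariance shows that the values with a positive residual form a half-line $(y^+,\infty)$, on which $\hat y_i=y^+$. Otherwise put $y^+=\infty$. Define $y^-\le y^+$ in the same way for negative residuals. All remaining values are interpolated. Thus $T_i$ is the projection of $U_i$ on an interval $[t^-,t^+]$ determined by the other responses.

Let $\Omega_i$ be the event that $U_i$ lies in the closed interval between $\tau$ and $T_i$. Outside $\Omega_i$, we have $I_i=0$, $R_i=T_i-\tau$ and $|S_i|\le|T_i-\tau|$. Given the other responses, $\Omega_i$ has probability at most $(t^+-\tau)_++(\tau-t^-)_+$. The conditional mean of $(T_i-\tau)_+$ is at least
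\[
\int_\tau^{\max(t^+,\tau)}(1-t)\,dt\ge\tfrac12(1-\tau)(t^+-\tau)_+ ,
\]
and similarly that of $(\tau-T_i)_+$ is at least $\frac12\tau(\tau-t^-)_+$. Since $|R_i|,|S_i|\le2$, the variance bound follows.
\end{proof}

In the rest of the Appendix, $n$ is large and implicit constants do not depend on $n,d,j$ or $x$. We write $P_n$ for the sample average, $P[\cdot]$ for the integral over an independent copy of $X$, and $\|\cdot\|_q$ for Lebesgue norms. Put $\sigma^2=\tau(1-\tau)$. Assumption 5 gives
\begin{equation}\label{orders}
n^{-1/2}\le r\le\ep\le h\lesssim n^{-1/(2p+3)} .
\end{equation}
The first two lemmas localize the equivalent kernels by a commutator argument, in the manner of Combes and Thomas (1973).

\begin{lemma}\label{uni}
(i) Let $\omega$ be a weight on $[0,1]$ bounded above and away from zero. Give the univariate splines the inner product $\int\omega ss'+J(s,s')$, and let $W_x$ represent evaluation at $x$. If $K\ge2$ and $h\le1$, then $\|s\|_\infty\lesssim h^{-1/2}\|s\|$, $\|W_x\|\lesssim h^{-1/2}$, $\int\omega W_x=1$, and for $a\ge0$,
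\[
\int W_x^2\asymp\int\Big\{1+\frac{(t-x)^2}{h^2}\Big\}W_x(t)^2dt\asymp\frac1h,\qquad
\int_{|t-x|\ge ah}|W_x|\lesssim(1+a)^{-1/2}.
\]
The constants depend only on $p$, $m$ and the bounds on $\omega$.

(ii) Under the Assumptions, $\|b_k\|_\infty\lesssim r$ and $E[fb_k]=0$. For every $1$-Lipschitz $\phi$, $|E[fb_k\phi(X^{(k)})]|\lesssim hr$.
\end{lemma}

\begin{proof}
(i) Let $s=B^T\beta$ and $H=Kh\ge1$. The $p+1$ $B$-splines active on a knot interval are linearly independent there, so $\|s\|_2^2\asymp|\beta|^2/K$. Hence $\|s\|^2\asymp K^{-1}(|\beta|^2+H^{2m}|D_m\beta|^2)$. Apply the Sobolev inequalities
\[
h^q\|g^{(q)}\|_2\lesssim\|g\|_2+h^m\|g^{(m)}\|_2\quad(q\le m),\qquad h^{1/2}\|g\|_\infty\lesssim\|g\|_2+h\|g'\|_2
\]
to the spline of degree $m$ with the same coefficients, on its $K+p-m$ knot intervals. Its $q$th derivative has coefficients $K^qD_q\beta$. We obtain
\begin{equation}\label{sob}
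\|s\|^2\asymp\frac1K\sum_{q=0}^mH^{2q}|D_q\beta|^2,\qquad\|s\|_\infty\le\max_\nu|\beta_\nu|\lesssim h^{-1/2}\|s\| .
\end{equation}
In particular $\|W_x\|\lesssim h^{-1/2}$.

Let the operator $\mathsf M$ multiply $\beta_\nu$ by $t_\nu=(\nu/K-x)/h$. Then
\begin{gather*}
\Big|\mathsf Ms(t)-\frac{t-x}hs(t)\Big|\lesssim\sum_\nu|\beta_\nu|B_\nu(t),\\
(D_m\mathsf M\beta)_\nu=t_\nu(D_m\beta)_\nu+\frac mH(D_{m-1}\beta)_{\nu+1}.
\end{gather*}
With (\ref{sob}), these relations give $|\langle\mathsf Ms,s'\rangle-\langle s,\mathsf Ms'\rangle|\lesssim\|s\|\|s'\|$ and $|\mathsf Ms(x)|\lesssim h^{-1/2}\|s\|$. Thus $|\langle\mathsf MW_x,s\rangle|\lesssim h^{-1/2}\|s\|$, that is, $\|\mathsf MW_x\|\lesssim h^{-1/2}$. This proves the weighted upper bound, and Cauchy--Schwarz gives the tail bound. Constants are not penalized, so $\int\omega W_x=1$. For a large fixed $a$ we therefore have $\int_{|t-x|<ah}|W_x|\gtrsim1$, which gives $\int W_x^2\gtrsim1/h$.

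For later use, the coefficients $\beta$ of $W_x$ satisfy $\sum_\nu(1+t_\nu^2)(D_m\beta)_\nu^2\lesssim KH^{-2m}/h$. Since $\sum_\nu(1+t_\nu^2)^{-1}\lesssim H$,
\begin{equation}\label{l1}
\sum_\nu|(D_m\beta)_\nu|\lesssim KH^{-m}.
\end{equation}

(ii) Take $\omega=(Ef)\mu_k$, so that $W_x=W_{k,x}$ and $\langle\bar\eta_k,s\rangle=\int\omega\eta_ks$ for all splines $s$. Extend $\eta_k$ to a $C^{p+1}$ function on the line and apply a translation-invariant quasi-interpolant (de Boor (2001)). This gives $s^*=B^T\beta^*$ with $\|s^*-\eta_k\|_\infty\lesssim K^{-(p+1)}$ and $\max_\nu|(D_m\beta^*)_\nu|\lesssim K^{-m}$. We have
\[
\langle\bar\eta_k-s^*,s\rangle=\int\omega(\eta_k-s^*)s-J(s^*,s).
\]
By (\ref{sob}), $|J(s^*,s)|\lesssim\ell^{2m}h^{-m}\|s\|$, and by (\ref{l1}), $|J(s^*,W_x)|\lesssim\ell^{2m}h^{-m}$. Assumption 5 then gives $\|\bar\eta_k-s^*\|\lesssim r$ and $\|b_k\|_\infty\lesssim r$.

For every spline $s$, $\int\omega b_ks=-J(\bar\eta_k,s)$. Taking $s=1$ gives $E[fb_k]=0$. Now extend $\phi$ to the line, mollify it at scale $h$, and use its values at $\nu/K$ as the coefficients of $s$. Then $\|\phi-s\|_\infty\lesssim h$, and the $m$th differences of the coefficients are $O(K^{-m}h^{1-m})$. Hence $J(s,s)\lesssim h^2$ and $|J(s^*,s)|\lesssim\ell^{2m}h^{1-m}\lesssim hr$. It follows that $|J(\bar\eta_k,s)|\lesssim hr$, and the last claim follows.
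\end{proof}

Put $\bar\eta=\eta_0+\sum_k\bar\eta_k=\eta+b$ and $\Upsilon(g)=J(\bar\eta,g)+E[fbg]$. Write $w(z)=W_{j,x}(z_j)+w'(z)$.

\begin{lemma}\label{add}
We have $\sup_z\|\cK_z\|^2\lesssim d/h$, $\|w'\|\lesssim1$, $\sup|w|\lesssim1/h$ and $E|w|\lesssim1$. Furthermore,
\[
Eb^2+E[|w|b^2]\lesssim\ep^2,\qquad|\Upsilon(g)|\lesssim h\ep\|g\|,\qquad|\Upsilon(w)|\lesssim h^{1/2}r .
\]
\end{lemma}

\begin{proof}
Decompose $g=g_0+\sum_kg_k$ with $E[fg_k]=0$ for $k\ge1$. Since $\int\zeta_{kl}(s,t)\mu_l(t)dt=0$, we have $|\zeta_{kl}|\le\alpha_{kl}$. So for any function $\phi$ and $k\ne l$,
\begin{equation}\label{cross}
|E[f\phi(X^{(k)})g_l]|\lesssim\alpha_{kl}\|\phi\|_1\|g_l\|_1 .
\end{equation}
The row sums of the symmetric matrix $(\alpha_{kl})$ are bounded. Together with the variance inequality in Assumption 2, which is preserved under reweighting by $f$, this gives
\begin{equation}\label{split}
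\|g\|^2\asymp g_0^2+\sum_k\|g_k\|^2 .
\end{equation}
In the same way $Eb^2\lesssim dr^2=\ep^2$. By (\ref{sob}) and (\ref{split}), $|g(z)|\lesssim(d/h)^{1/2}\|g\|$, which bounds $\cK_z$.

The definitions of $w$ and $W_{j,x}$ give
\[
\langle w',g\rangle=-g_0-\int g_j-\sum_{l\ne j}E[fW_{j,x}(X^{(j)})g_l].
\]
By (\ref{cross}), this is $O(|g_0|+\|g_j\|+\sum_{l\ne j}\alpha_{jl}\|g_l\|)$. Hence $\|w'\|\lesssim1$. With $\mathsf Ng=\sum_{l\geq1}|l-j|g_l$, we also get $|\langle w',\mathsf Ng\rangle|\lesssim\|g\|$. By Assumption 3,
\[
|\langle\mathsf Nw',g\rangle-\langle w',\mathsf Ng\rangle|\lesssim\sum_{k\ne l}|k-l|\alpha_{kl}\|w'_k\|\|g_l\|\lesssim\|g\|.
\]
Thus $\|\mathsf Nw'\|\lesssim1$, and Cauchy--Schwarz gives $\sum_l\|w_l'\|\lesssim1$.

Consequently $w$ is a sum of univariate functions whose $L_1$ norms add up to $O(1)$ and whose suprema add up to $O(1/h)$. This bounds $E|w|$ and $\sup|w|$. Writing $b=b_l+(b-b_l)$ and using the conditional density bound, we get $E[|\phi(X^{(l)})|b^2]\lesssim\|\phi\|_1\ep^2$. Summation bounds $E[|w|b^2]$.

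Finally, $\Upsilon(g)=\sum_{k\ne l}E[fb_kg_l]$. Each summand equals $E[fb_k\phi(X^{(k)})]$ for the function $\phi(s)=\int\zeta_{kl}(s,t)g_l(t)\mu_l(t)dt$, whose Lipschitz constant is $O(\alpha_{kl}\|g_l\|)$. Lemma \ref{uni}(ii) gives $|\Upsilon(g)|\lesssim hr\sum_l\|g_l\|$, which implies both bounds on $\Upsilon$.
\end{proof}

\begin{lemma}\label{design}
There is $M\asymp h^{-1/2}$ for which the following hold. Suprema are over the unit ball of $\cH$.
\begin{itemize}
\item[(i)] $\sup_gP(|g(X)|>M)\le n^{-2}$, and $P(|b(X)|>t\ep)\lesssim e^{-c_1t^2}$ for some $c_1>0$.
\item[(ii)] On an event $\mathcal E$ that depends only on the predictors and has probability at least $1-1/n$, $\sup_{g,g'}|(P_n-P)[\omega gg']|\lesssim\ep\sqrt{\log n}$ for $\omega=1$ and $\omega=f$. In particular, $P_ng^2\lesssim\|g\|^2$ on $\mathcal E$.
\item[(iii)] $\sup_gP_n[g^21\{|g|>2M\}]=O_P(\ep^2\log^2n)$.
\end{itemize}
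\end{lemma}

\begin{proof}
(i) For $\|g\|\le1$ we have $|Eg|\lesssim1$, $\sum_k\Var(g_k)\lesssim1$ and $\|g_k\|_\infty\lesssim h^{-1/2}$. A bounded centered variable $Z$ satisfies $Ee^Z\le\exp(e^{\sup|Z|}EZ^2)$. Assumption 2 therefore gives
\[
Ee^{\pm\theta(g-Eg)}\lesssim\exp\big(C_1\theta^2e^{C_1\theta/\sqrt h}\big).
\]
This is bounded for $\theta=(2C_1)^{-1}\sqrt h\log(1/h)$. By Markov's inequality and (\ref{orders}), the first claim holds when $M$ is a large multiple of $h^{-1/2}$. Since $|b_k|\lesssim r$, Assumption 2 and Hoeffding's lemma give $Ee^{\theta(b-Eb)}\lesssim e^{C_2\theta^2\ep^2}$ for all $\theta$. Also $|Eb|\lesssim\ep$, and the second claim follows.

(ii) We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4). If $A_i$ are independent centered symmetric $N\times N$ matrices with $\|A_i\|\le a$ and $\|\sum EA_i^2\|\le v$, then
\[
P\Big(\Big\|\sum_i A_i\Big\|\ge t\Big)\le2N\exp\{-t^2/(2v+2at/3)\}.
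\]
Apply it to the centered operators $\omega(X_i)\cK_{X_i}\otimes\cK_{X_i}$, for which $a\lesssim d/h$, $v\lesssim nd/h$ and $N\lesssim n^2$.

(iii) We use Gaussian smoothing, as in the margin bounds of Langford and Shawe-Taylor (2002). Let $\bar\kappa=\sup_z\|\cK_z\|$ and fix $t\in[M,\bar\kappa]$. For $g\in\cH$ put
\[
\Xi(g)=\sum_i1\{|g(X_i)|>2t\}-2nP(|g(X)|>2t),
\]
so that $Ee^{\Xi(g)}\le1$. Let $Z$ be standard Gaussian in $\cH$, and let $\pi_g$ be the law of $g+\theta Z$, where $\theta^2=t^2/(4\bar\kappa^2\log n)$. With probability at least $1-1/n$, $\int e^\Xi d\pi_0\le n$. On this event, the variational inequality for relative entropy gives
\[
\int\Xi\,d\pi_g\le\frac1{2\theta^2}+\log n\qquad\text{for all }\|g\|\le1 .
\]
If $|g(z)|>2t$, then $|g(z)+\theta Z(z)|>2t$ with probability at least $1/2$. For every $z$, $\theta|Z(z)|>t$ has probability at most $2n^{-2}$. Using (i), we obtain
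\[
\frac n2P_n1\{|g|>2t\}\le\frac6n+\frac{2\bar\kappa^2\log n}{t^2}+\log n .
\]
Thus $t^2P_n1\{|g|>2t\}\lesssim\ep^2\log n$. Since $|g|\le\bar\kappa$, it suffices to sum over the $O(\log n)$ values $t=2^qM\le\bar\kappa$.
\end{proof}

We shall use the following consequence of symmetrization, contraction and Kahane's inequality (Ledoux and Talagrand (1991), Lemma 6.3 and Theorems 4.12 and 4.7). Let $\phi_i$ depend only on the $i$th observation, vanish at zero, and be $|v(X_i)|$-Lipschitz. Since $\|\cK_z\|^2\lesssim n\ep^2$, for every $q\ge1$,
\begin{equation}\label{contr}
E\sup_{\|g\|\le a}\Big|\frac1n\sum_i\{\phi_i(g(X_i))-E\phi_i(g(X_i))\}\Big|^q\le C_q(a\ep)^qE(P_nv^2)^{q/2}.
\end{equation}

Define
\[
u=\hat\eta-\bar\eta,\qquad\delta=b+u,\qquad\tilde u=\frac1n\sum_i\psi_i\cK_{X_i},\qquad\tilde\delta=b+\tilde u,\qquad\Delta=u-\tilde u .
\]
We apply Proposition \ref{exact} conditionally on the predictors, so that $T_i=F(\delta(X_i)|X_i)$. The two definitions of $\psi_i$ agree almost surely. Put
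\[
Q_i=T_i-\tau-f(X_i)\delta(X_i),\qquad A_i=I_i(\hat\psi_i+1-\tau-T_i).
\]
Then $|A_i|\le I_i$. Assumption 1 gives $|T-\tau|\lesssim|\delta|$ and $|Q|\lesssim\min(\delta^2,|\delta|)$. With the index $i$ omitted, (\ref{defR}) and (\ref{defS}) yield
\begin{gather}
\hat\psi=\psi-f\delta+R+A-Q,\label{score}\\
|\sigma^2I-S-(T-\tau)\psi|\le|T-\tau|\,I.\label{count}
\end{gather}
Substituting (\ref{score}) in (\ref{foc}) gives the exact equation
\begin{equation}\label{master}
\langle\Delta,g\rangle=P_n[(R+A-Q)g]-(P_n-P)[f\delta g]-\Upsilon(g),\qquad g\in\cH .
\end{equation}

\begin{lemma}\label{rate}
$\|u\|=O_P(\ep)$, $P_n\delta^2=O_P(\ep^2)$ and $EP_n(T-\tau)^2\lesssim\ep^2$.
\end{lemma}

\begin{proof}
Let $e=Y-\eta(X)$. The function $u$ minimizes the convex criterion
\[
\mathcal L(g)=P_n[\rho_\tau(e-b-g)-\rho_\tau(e-b)]+J(\bar\eta,g)+\tfrac12J(g,g),
\]
and $\mathcal L(0)=0$. By Assumption 1 and monotonicity of $F$,
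\[
\min(t^2,|t|)\lesssim E[\rho_\tau(e-t)-\rho_\tau(e)|X]=\int_0^t\{F(s|X)-\tau\}ds\lesssim t^2 .
\]
Lemma \ref{add} gives $Eb^2\lesssim\ep^2$ and $|J(\bar\eta,g)|\lesssim\ep\|g\|$. If $\|g\|\le1/M$, Lemma \ref{design}(i) gives
\[
E\min(g^2,|g|)\ge Eg^2-n^{-2}\sup g^2\geq Eg^2-o(1)\|g\|^2 .
\]
Also $\min(g^2,|g|)\le4\min\{(b+g)^2,|b+g|\}+4b^2$. So there is $C_3$ such that $E\mathcal L(g)\gtrsim\|g\|^2$ whenever $C_3\ep\le\|g\|\le1/M$.

If $\|u\|\ge a$, convexity provides $g$ with $\|g\|=a$ and $\mathcal L(g)\le0$. By (\ref{contr}) with $v=1$,
\[
P(\|u\|\ge a)\le C_q'(\ep/a)^q\qquad(0<a\le1/M).
\]
By (\ref{orders}), $\ep M\lesssim\sqrt h$ is polynomially small. Taking $q$ large gives $E\min(\|u\|^2,1)\lesssim\ep^2$. The claims now follow from Lemma \ref{design}(ii) and $|T-\tau|\le1$.
\end{proof}

\begin{lemma}\label{lin}
$\|\Delta\|=O_P(\ep^{3/2}+h\ep)$.
\end{lemma}

\begin{proof}
We first count the interpolated observations. Proposition \ref{exact} and Lemma \ref{rate} give $E(P_nS)^2\lesssim\ep/n$. Also,
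\[
|P_n[(T-\tau)\psi]|\le|P_n[fb\psi]|+\|u\|\,\|P_n[f\psi\cK_X]\|+P_n|Q|=O_P(\ep^2).
\]
Use $|T-\tau|I\le\sigma^2I/2+(T-\tau)^2/(2\sigma^2)$ in (\ref{count}). We get
\[
P_nI=O_P(\ep^2+\sqrt{\ep/n})=O_P(\ep^{3/2}h^{1/2}).
\]
Therefore $P_n|A-Q|$ and $P_n(A-Q)^2$ are $O_P(\ep^{3/2}h^{1/2})$.

We now bound the terms of (\ref{master}) uniformly over $\|g\|\le1$. By Lemma \ref{design}(iii),
\[
|P_n[(A-Q)g]|\le2MP_n|A-Q|+\{P_n(A-Q)^2\}^{1/2}O_P(\ep\log n)=O_P(\ep^{3/2}).
\]
Because the $R_i$ are conditionally centered and uncorrelated,
\[
E\|P_n[R\cK_X]\|^2=\frac1{n^2}\sum_iE[R_i^2\|\cK_{X_i}\|^2]\lesssim\ep^2EP_n|T-\tau|\lesssim\ep^3 .
\]
Next, $E\|(P_n-P)[fb\cK_X]\|^2\lesssim\ep^4$, and $(P_n-P)[fug]=O_P(\ep^2\sqrt{\log n})$ by Lemma \ref{design}(ii). Finally, $|\Upsilon(g)|\lesssim h\ep$.
\end{proof}

Put $\vartheta=(\ep/h)^{1/2}+h^{1/2}$, which is bounded. Since $(\ep/h)^2=d/(nh^3)$, every $O_P(\ep^2\vartheta)$ term is negligible. Lemmas \ref{add}, \ref{design}(ii) and \ref{lin} give
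\begin{equation}\label{local}
h^{-1/2}\|\Delta\|=O_P(\ep\vartheta),\qquad P_n[|w|\Delta^2]=O_P(\ep^2\vartheta^2).
\end{equation}
On $\mathcal E$, and given the predictors, each $\tilde u(X_i)$ is a centered sub-Gaussian sum with variance proxy $O(n^{-1}P_n\cK_{X_i}^2)=O(\ep^2)$. Together with Lemmas \ref{add} and \ref{design}(i), this gives
\begin{equation}\label{tilde}
P_n[|w|\tilde\delta^2]=O_P(\ep^2),\qquad P\big(\max_i|\tilde\delta(X_i)|\le\ep\log n\big)\to1 .
\end{equation}

\begin{lemma}\label{terms}
Let $v$ be a nonrandom function with $|v|\lesssim|w|$. The following are negligible:
\begin{itemize}
\item[(a)] $P_n[vR]$ and $P_n[vS]$;
\item[(b)] $P_n[|v|\,|Q-\frac12\dot f\tilde\delta^2|]$;
\item[(c)] $(P_n-P)[v\delta]$;
\item[(d)] $P_n[v\psi\delta]-\sigma^2E[vL]$;
\item[(e)] $P_n[v\tilde\delta^2]-E[v(V+b^2)]$;
\item[(f)] $P_n[v\psi\tilde\delta^2]$.
\end{itemize}
\end{lemma}

\begin{proof}
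By Lemma \ref{add}, $Ev^2\lesssim h^{-1}$, $Ev^4\lesssim h^{-3}$, $E[v^2b^2]\lesssim\ep^2/h$ and $0\le L,V\lesssim\ep^2$. Conditional moments below are taken given the predictors, on $\mathcal E$.

(a) By Proposition \ref{exact}, Cauchy--Schwarz and Lemma \ref{rate}, both second moments are at most a constant times
\[
n^{-1}EP_n[v^2|T-\tau|]\lesssim n^{-1}h^{-3/2}\ep\le r^2h^{1/2}.
\]

(b) Consider the cases $|\Delta|\le|\tilde\delta|$ and $|\Delta|>|\tilde\delta|$ separately. Assumption 1 gives $|Q-\frac12\dot f\tilde\delta^2|\lesssim|\tilde\delta|^3+|\tilde\delta\Delta|+\Delta^2$. Now apply (\ref{local}), (\ref{tilde}) and Cauchy--Schwarz.

(c) The element $G=(P_n-P)[v\cK_X]$ of $\cH$ depends only on the predictors, and $E\|G\|^2\lesssim\ep^2/h$. We have
\[
(P_n-P)[v\delta]=(P_n-P)[vb]+P_n[\psi G]+\langle G,\Delta\rangle.
\]
The first two terms are $O_P(\ep r)$, by their variance and conditional variance. The third is $O_P(\ep^2\vartheta)$ by (\ref{local}).

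(d) As in (c), $P_n[v\psi b]=O_P(\ep r)$ and $|P_n[v\psi\Delta]|\le\|P_n[v\psi\cK_X]\|\,\|\Delta\|=O_P(\ep^2\vartheta)$. Let $\mathbf K$ be the matrix $(\cK_{X_i}(X_{i'}))$ and let $\mathbf v=\diag(v(X_i))$. On $\mathcal E$,
\[
\|\mathbf K\|_{\rm op}\lesssim n,\qquad n^{-4}\|\mathbf v\mathbf K\|_F^2\lesssim n^{-1}\ep^2P_nv^2=O_P(\ep^2r^2).
\]
The variance of a quadratic form in independent bounded centered variables is at most a constant times its squared Frobenius norm. So $P_n[v\psi\tilde u]=n^{-2}\psi^T\mathbf v\mathbf K\psi$ is within $O_P(\ep r)$ of its conditional mean. That mean is $\sigma^2P_n[vL]=\sigma^2E[vL]+O_P(\ep^2r)$.

(e) Lemma \ref{design}(i) gives $Eb^4\lesssim\ep^4$, so $P_n[vb^2]$ has variance $O(\ep^4/(nh^2))=o(\ep^4)$. The term $P_n[vb\tilde u]$ is conditionally centered, with conditional variance $O(n^{-1}P_n[v^2b^2])=O_P(\ep^2r^2)$. As in (d), $P_n[v\tilde u^2]=n^{-3}\psi^T\mathbf K\mathbf v\mathbf K\psi$ is within $O_P(\ep r)$ of its conditional mean
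\[
\frac{\sigma^2}{n^2}\sum_iv(X_i)P_n\cK_{X_i}^2=P_n[vV]+O_P(\ep^3\sqrt{\log n})=E[vV]+o_P(\ep^2).
\]
The first equality uses Lemma \ref{design}(ii).

(f) Let $a=\ep\log n$ and $\phi(t)=\min(t^2,a^2)$, which is $2a$-Lipschitz. With probability tending to one, $\|\tilde u\|\le a$ and $\tilde\delta^2=\phi(b+\tilde u)$ at all sample points. Apply (\ref{contr}) to the centered variables $v\psi\{\phi(b+g)-\phi(b)\}$. The supremum over $\|g\|\le a$ is $O_P(a^2\ep h^{-1/2})$, which is $o_P(\ep^2)$ by (\ref{orders}). The remaining term is $P_n[v\psi\phi(b)]=O_P(a^2r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expansion}]
Recall that $T-\tau=f\delta+Q$. By (\ref{count}) and Lemma \ref{terms}(a), (b), (d) and (f), for $v=w$ and for $v=|w|$,
\begin{equation}\label{df}
P_n[vI]=E[vfL]+O(P_n[|w\delta|I])+\text{negligible}.
\end{equation}
Put $Z_n=P_n[|w|I]$. By (\ref{local}) and (\ref{tilde}),
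\[
P_n[|w\delta|I]\le o_P(1)Z_n+Z_n^{1/2}O_P(\ep\vartheta).
\]
Taking $v=|w|$ in (\ref{df}) gives $Z_n=O_P(\ep^2)+o_P(r)$. Hence $P_n[|w\delta|I]$ is negligible, and it can be dropped from (\ref{df}). Since $|\hat\psi_i-\tau+\frac12|\le\frac12$, the bound on $\hat c_j(x)$ follows.

We have $A=I\{(\hat\psi-\tau+\frac12)+(\frac12-\tau)-(T-\tau)\}$. Therefore
\[
P_n[wA]=\hat c_j(x)+(\tfrac12-\tau)E[wfL]+\text{negligible}.
\]
By Lemma \ref{terms}(b) and (e), $P_n[wQ]=\frac12E[w\dot f(V+b^2)]+\text{negligible}$. The other terms of (\ref{master}) with $g=w$ are negligible, by Lemma \ref{terms}(a), (c) and Lemma \ref{add}. Thus
\[
\langle\Delta,w\rangle=b_j^{\dim}(x)+\hat c_j(x)+\text{negligible}.
\]
Since $\hat\eta_j(x)=\langle\bar\eta+\tilde u+\Delta,w\rangle$,
\begin{equation}\label{final}
\hat\eta_j(x)-\tilde\eta_j(x)=\langle\Delta,w\rangle+P_n[\psi w']-\int_0^1b_j .
\end{equation}
Here $E(P_n[\psi w'])^2\lesssim1/n$. Lemma \ref{uni}(ii), applied to a multiple of $1/\mu_j$, gives $|\int b_j|\lesssim hr$. This proves the expansion. The orders of $b_j^{\dim}(x)$ and $E[|w|fL]$ follow from Lemma \ref{add}.

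Finally, (\ref{split}) and Lemma \ref{lin} give
\[
\sum_j\int_0^1\langle\Delta,w_{j,x}\rangle^2dx\lesssim\|\Delta\|^2=O_P(h\ep^2)=O_P(d/n).
\]
With (\ref{final}), this proves (\ref{average}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
The condition on $d$ means that $\ep^2=o(r)$. So Proposition \ref{expansion} gives $\hat\eta_j(x)=\tilde\eta_j(x)+o_P(r)$. The oracle data satisfy the Assumptions with $d=1$, once $F$, $f$ and $\dot f$ are replaced by their conditional means given $X^{(j)}$. They lead to the same $\tilde\eta_j$. Hence $\hat\eta_j^{\rm or}(x)=\tilde\eta_j(x)+o_P(r)$, which proves (\ref{equiv}).

Lemma \ref{uni} gives $\Phi_j(x)=\sigma^2n^{-1}EW_{j,x}^2\asymp r^2$ and $b_j(x)=O(r)$. The summands $\psi_iW_{j,x}(X_{ij})/(nr)$ are independent, centered and uniformly $O(r)$, so Lindeberg's condition holds. For $j\ne j'$, the bounded bivariate density gives $E|W_{j,x}W_{j',x'}|=O(1)$. For $j=j'$ and $x\ne x'$, the supremum and tail bounds of Lemma \ref{uni} show that this expectation is $o(1/h)$. All correlations therefore tend to zero, and the Cram\'er--Wold device completes the proof.
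\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Choose a smooth positive function $f$ on $[0,1]$ with
\[
\int f=1,\qquad\int f^3\le2,\qquad\int\frac1f\le2 .
\]
A narrow peak makes $f(x)$ as large as we wish. Put $\varsigma=f_0(0)/f$. The Assumptions hold with $\eta=0$, $b=0$, $\zeta_{kl}=0$, $f(z)=f(z_1)$ and $\dot f=\gamma f^2$, where $\gamma=f_0'(0)/f_0(0)^2\ne0$. In this proof, $c_*$ and $C_*$ denote positive constants that do not depend on the choice of $f$.

Let $W^\circ_t$ be the kernel of Lemma \ref{uni} for the weight $1$. The splines in $z_1$, and the splines with integral zero in each other coordinate, form mutually orthogonal subspaces of $\cH$. Hence
\[
\cK_z(z')=W_{1,z_1}(z_1')+\sum_{k\ge2}\{W^\circ_{z_k}(z_k')-1\}.
\]
By Lemma \ref{uni}, $L=L_-+O(r^2)$ and $V=V_-+O(r^2)$, where $L_-$ and $V_-$ do not depend on $z_1$ and
\[
0\le L_-\le C_*\ep^2,\qquad V_-\ge c_*\ep^2 .
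\]
Note that $r^2=o(\ep^2)$, because $d\to\infty$.

By the same orthogonality, $w=W_{1,x}-\bar W$ depends only on $z_1$, where $\bar W$ represents $s\mapsto\int s$. From $\int f\bar W^2\le\|\bar W\|^2=\int\bar W$ and Cauchy--Schwarz we get $\int f\bar W^2\le2$. Hence $\int f|\bar W|\le2$ and $\int f^2|\bar W|\le2$. Lemma \ref{uni} gives $\int f^2W_{1,x}\to f(x)$, and $\int fw=\langle w,1\rangle=0$. If $f(x)>3$, independence of the coordinates now yields
\begin{equation}\label{big}
-\operatorname{sign}(\gamma)\,b_1^{\dim}(x)\ge\tfrac12|\gamma|\{f(x)-3\}c_*\ep^2-o(\ep^2).
\end{equation}

To bound $\hat c_1(x)$, let $W^c$ be the kernel at $x$ for the constant weight $f(x)$. Then $f(x)W^c$ is the kernel for the weight $1$ and the smoothing parameter $\lambda/f(x)$, so its $L_1$ norm is at most $C_*$. By Lemma \ref{uni},
\[
\langle W_{1,x}-W^c,s\rangle=\int\{f(x)-f(t)\}W^c(t)s(t)dt=O(h^{1/2})\|s\| .
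\]
Thus $\|fW_{1,x}-f(x)W^c\|_1\to0$, and $\limsup\int f|w|\le C_*+2$. It follows that
\[
E[|w|fL]\le C_*(C_*+2)\ep^2+o(\ep^2).
\]

Choose $f(x)$ so large that, for large $n$, the right side of (\ref{big}) exceeds $\frac12E[|w|fL]$ by $2\ep^2$. Since $r=O(\ep^2)$ and $\hat\eta_1^{\rm or}(x)=\tilde\eta_1(x)+o_P(r)$, Proposition \ref{expansion} gives
\[
-\operatorname{sign}(\gamma)\{\hat\eta_1(x)-\hat\eta_1^{\rm or}(x)\}\ge\ep^2\big[2-o_P(1)-O_P(\{d/(nh^3)\}^{1/4})\big].
\]
The $O_P$ bound is uniform in $d$. So, for $c_0$ small, the bracket exceeds one with probability at least $1/2$ for all large $n$. If $d=o(nh^3)$, this probability tends to one. In that case the statistic in (\ref{clt}) differs from its asymptotically standard normal oracle version by at least a positive constant, in a fixed direction, with probability tending to one. Hence (\ref{clt}) fails.
\end{proof}

\end{document}
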